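# One Neuron per Sample per Network: The Width Threshold for Linear Mode Connectivity Modulo Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained neural networks can often be joined by a straight path of low loss after their hidden neurons are permuted, provided that the networks are wide. The width that this requires has not been determined. General sufficient conditions are exponential in the input dimension, and the accompanying lower bounds concern distances between weights rather than the loss. We determine the threshold, up to logarithmic factors, for two-layer ReLU networks whose hidden layer is trained near its standard random initialization. Consider $K$ independent networks of width $m$ and $n$ separated inputs whose Gram matrix has bounded norm. If $m\ge Kn\,\mathrm{polylog}(m)$, one permutation per network makes all pairwise training-loss barriers vanish. If $m\log m\le c\min\{K,m\}\,n$, every choice of permutations leaves a constant barrier. In particular, on orthonormal inputs, stochastic gradient descent fits the data at polylogarithmic width, but connecting two of its solutions takes width $\tilde\Theta(n)$.

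## 1 Introduction

Permuting the hidden neurons of a neural network changes its parameters without changing its predictions. Entezari et al. (2022) conjectured that this symmetry accounts for the loss barriers between solutions found by stochastic gradient descent (SGD). In a wide enough network, the solutions could then be permuted so that the loss stays low on the segment between any two of them. This property is called linear mode connectivity modulo permutation. It underlies methods that merge models by averaging their weights.

Experiments show that width is decisive. Ainsworth et al. (2023) removed the barrier between two residual networks only after making them much wider than training requires. Sharma et al. (2024) observed that connecting several networks with one permutation each is a stronger demand than connecting a pair, and gave evidence that width helps with three networks. Existing theory pairs each neuron with a nearly identical neuron of the other network. Under Gaussian initialization, this takes width exponential in the input dimension. It does not show that so large a width is needed for a small barrier. We therefore ask:

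> *How wide must $K$ networks, trained independently on $n$ samples, be before permutations can remove all barriers between them?*

We answer this question for two-layer ReLU networks with fixed output signs in the neural tangent kernel (NTK) regime, to which Entezari et al. proposed extending their analysis. For separated inputs with a Gram matrix of bounded norm, the threshold is
$$m\approx Kn$$
up to logarithmic factors, as long as $m$ is subexponential in $n$. Random inputs with $n=O(d)$ satisfy these conditions. The upper bound is an explicit randomized construction that moves only a small fraction of the neurons. The lower bound covers all permutations, including those chosen with knowledge of every network and of the data.

A count explains the threshold. There are about $K^2n$ predictions to correct, and $K$ permutations carry about $Km\log m$ bits. Fitting the data can draw on all $md$ weights, whereas merging can draw only on the order of the $m$ neurons.

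Three ideas turn this count into a proof.

1. At the NTK scale, a slight bias in how neurons are paired changes the predictions along the whole segment by order one. We construct a bias that produces any prescribed smooth change.
2. The corrections for all pairs can be superposed on the same neurons. To control their interference, we show that the effect of training on a segment splits into two terms, each depending on one endpoint.
3. For the lower bound, a transport inequality and a nuclear-norm estimate show that about $m$ nearly Gaussian networks are extremely unlikely to be connected. A convexity inequality transfers this estimate to every smaller $K$, down to $K=2$.

**Related Work.** Entezari et al. (2022, Theorem 3.1) connect two untrained two-layer networks with error $\tilde O(m^{-1/(2d+4)})$. Ferbach et al. (2024) improve the sufficient width to roughly $\varepsilon^{-d}$, and also treat mean-field training and deep random networks. Their lower bound is on the cost of matching preactivations, so it does not bound the barrier. These upper bounds hold on unseen inputs, whereas ours concerns a given sample. Zhan et al. (2025) obtain a dimension-free barrier of order $m^{-1/2}$ in a teacher-student model. Ainsworth et al. (2023) give a small hand-built pair that no permutation connects. Sharma et al. (2024) and Ito et al. (2025) study several networks experimentally. To our knowledge, matching upper and lower bounds on the width have not been published for any $K$.

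Our proofs use several known devices. That small changes have order-one effects at a large output scale is the basis of lazy training (Chizat et al., 2019). Zhang et al. (2021) use a distributional form of this fact: they represent a target by mixing a small correction into the initial law of the neurons, and bound the resulting displacement by Talagrand's inequality. We perturb the pairing of two networks instead, and round the result as in Raghavan and Thompson (1987). The lower bound uses the conditioning argument of Marton (1986) and the convexity argument of Kővári et al. (1954). It resembles the anti-concentration estimate for the Gap-Hamming problem (Chakrabarti and Regev, 2012). Our analysis of SGD follows Du et al. (2019) and Oymak and Soltanolkotabi (2020).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For $v\in\mathbb R^n$, let $\|v\|_n=\|v\|/\sqrt n$. The map $[\cdot]_b$ clips each entry to $[-b,b]$. We set $\sigma(z)=\max\{z,0\}$ and $\sigma'(z)=1\{z>0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We assume $m\ge3$ throughout.

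## 2 Background

We first describe the networks and their training, and then define the barrier.

### 2.1 Two-Layer Networks and Lazy Runs

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, which form the rows of $X$, and labels $y\in[-1,1]^n$. We write
$$\chi=\|X\|^2\in[1,n].$$
The inputs are *$\delta$-separated*, for $\delta\in(0,1]$, if $|\langle x_j,x_{j'}\rangle|\le1-\delta$ whenever $j\ne j'$. Orthonormal inputs have $\chi=\delta=1$. Uniformly random inputs with $n=O(d)$ have $\chi=O(1)$ and are $1/2$-separated with high probability.

A network is a pair $\theta=(a,W)$, where $a\in\mathbb R^m$ and $W$ has rows $w_1,\dots,w_m\in\mathbb R^d$. Its predictions and its loss are
$$f(\theta)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(Xw_i)\in\mathbb R^n,\qquad \mathcal L(\theta)=\|f(\theta)-y\|_n^2 .$$

A *run* draws $\theta^0=(a,W^0)$ with independent uniform signs $a_i$ and independent $N(0,1)$ entries in $W^0$. It returns $\theta=(a,W^0+\Delta)$, where $\Delta$ is any measurable function of $\theta^0$, the data, and the run's own randomness. For $R\ge1$, the run is *$R$-lazy* if
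$$\|\Delta\|_F\le R\sqrt n .$$
Proposition 4.4 gives conditions under which SGD is $R$-lazy with polylogarithmic $R$.

### 2.2 Barriers Modulo Permutation

A permutation $\pi$ of $[m]$ acts on $\theta$ by reordering the neurons $(a_i,w_i)$. The barrier between two networks is
$$\mathcal B(\theta,\theta')=\sup_{t\in[0,1]}\Big\{\mathcal L\big((1-t)\theta+t\theta'\big)-(1-t)\mathcal L(\theta)-t\mathcal L(\theta')\Big\}.$$
The *joint barrier* of $K\ge2$ networks is
$$\mathcal B^*(\theta_1,\dots,\theta_K)=\min_{\pi_1,\dots,\pi_K}\ \max_{r,s}\ \mathcal B(\pi_r\theta_r,\pi_s\theta_s).$$
In the terminology of Sharma et al. (2024), $K=2$ corresponds to weak linear connectivity. Strong linear connectivity requires a small joint barrier for every finite subset of the solutions.

## 3 Algorithm

We now construct permutations for $K$ independent runs and a target accuracy $\varepsilon\in(0,1)$. With $C_0$ a large universal constant, set
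$$\Lambda=\Big\lfloor \frac{C_0\chi R\log m}{\delta\varepsilon}\Big\rfloor,\quad N=\Lambda^{13},\quad \omega=\Lambda^{32},\quad M=\lceil \Lambda^{-22}m\rceil,\quad \gamma=\frac{2\sqrt m}{M}.$$
The exponents are chosen for convenience.

**Arcs.** For a pair $r<s$ and an angle $\phi\in[0,\pi/2]$, write
$$\bar\phi=\tfrac\pi2-\phi,\qquad \theta(\phi)=\cos\phi\,\theta_r+\sin\phi\,\theta_s,\qquad \kappa(\phi)=\cos\phi\,(\cos\phi+\sin\phi).$$
Define $\theta^0(\phi)$ in the same way from the initializations, and $\theta^\pi(\phi)$ from the permuted trained networks. Every point of the segment has $(1-t,t)=\varrho(\cos\phi,\sin\phi)$ with $\varrho=1/(\cos\phi+\sin\phi)\le1$. Since $f(\varrho\theta)=\varrho^2f(\theta)$, it suffices to achieve
$$\big\|f(\theta^\pi(\phi))-\kappa(\phi)f(\theta_r)-\kappa(\bar\phi)f(\theta_s)\big\|_n\le\varepsilon\quad\text{for all }\phi. \tag{3.1}$$

**Reservoir.** The first $2M$ neurons of each network form its *reservoir*. We split $f=f^{\rm res}+f^{\rm out}$ accordingly. The permutations only swap neurons $2i-1$ and $2i$, for $i\le M$.

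**Types.** Let $\Phi$ be the standard normal distribution function. For $0<\phi<\pi/2$, define
$$u_r(\phi)_j=\frac{\cos\phi}{\sqrt m}\sum_{i=1}^m a_{ri}\,\Phi\big(\langle w^0_{ri},x_j\rangle\cot\phi\big)\,\langle\Delta_{ri},x_j\rangle,\qquad U_r(\phi)=\kappa(\phi)f(\theta_r)-\cos\phi\;u_r(\phi).$$
The *nodes* are $\phi_l=l\pi/(2N)$ for $0\le l\le N$. Let $\mathcal T$ be the set of arrays $\tau=(\tau_l)_{0<l<N}$ with $\tau_l\in(N^{-1}\mathbb Z)^n$ and $\|\tau_l\|_n\le\Lambda^3$.

The *type* $\tau^r$ of run $r$ is the array $(U_r(\phi_l))_{0<l<N}$, rounded toward zero to multiples of $1/N$. If this array is not in $\mathcal T$, set $\tau^r=0$. The type depends on run $r$ alone.

**Targets.** For $r<s$, let $G^{rs}:[0,\pi/2]\to\mathbb R^n$ vanish at both endpoints, be linear between nodes, and satisfy
$$G^{rs}(\phi_l)=\tau^r_l+\tau^s_{N-l}-\big[f^{\rm out}(\theta^0(\phi_l))\big]_\Lambda,\qquad 0<l<N. \tag{3.2}$$
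This is the correction that the reservoir must supply. The next lemma converts it into a score for pairing two neurons.

**Lemma 3.1 (Steering an Arc).** *Let the inputs be $\delta$-separated and let $\omega\ge2$. Let $H:[0,\pi/2]\to\mathbb R^n$ be $\ell$-Lipschitz for $\|\cdot\|_n$ and vanish at both endpoints. There is a function $h:\mathbb R^d\times\mathbb R^d\to\mathbb R$, given by (B.2), that is odd in each argument and $C\omega^4\ell\sqrt{\chi n}$-Lipschitz. For independent $w,w'\sim N(0,I_d)$ and all $\phi\in[0,\pi/2]$, it satisfies*
$$\Big\|\mathbb E\big[h(w,w')\,\sigma\big(X(\cos\phi\,w+\sin\phi\,w')\big)\big]-H(\phi)\Big\|_n\le C\ell\big(\omega^{-1}+n\omega e^{-\delta\omega^2/2}\big).$$

*Proof.* The proof is in §B.1. ∎

**Swaps.** Let $h^{rs}$ be the function of Lemma 3.1 for $H^{rs}(\phi)=G^{rs}(\phi)/\max\{\cos\phi,1/N\}$. For $i\le M$, put
$$q^{rs}_i=2a_{r,2i-1}\,h^{rs}\big(w^0_{r,2i-1},w^0_{s,2i-1}\big),\qquad p_{si}=\gamma\sum_{r<s}q_i^{rs},\qquad \mu_{si}=\tfrac12+[p_{si}]_{1/2}. \tag{3.3}$$
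Given the runs, draw independent signs $\epsilon_{si}\in\{\pm1\}$ with means $\mu_{si}$. The permutation $\pi_s$ swaps neurons $2i-1$ and $2i$ exactly when $\epsilon_{si}=-1$.

All pairs share one reservoir. Giving each partner a separate block of neurons would cost an additional factor of $K$ in the width.

## 4 Main Result

We give the upper bound in §4.1 and the lower bound in §4.2. In §4.3 we apply both to SGD.

### 4.1 Connectivity above the Threshold

**Theorem 4.1 (Width $Kn$ Suffices).** *Let the inputs be $\delta$-separated, let $\varepsilon\in(0,1)$, and suppose that*
$$m\ge Kn\Big(\frac{C_0\chi R\log m}{\delta\varepsilon}\Big)^{700}.$$
*For $K$ independent runs, with probability at least $1-1/m$, the permutations of §3 satisfy*
$$\sup_{t\in[0,1]}\big\|f\big((1-t)\pi_r\theta_r+t\pi_s\theta_s\big)-(1-t)f(\theta_r)-tf(\theta_s)\big\|_n\le\varepsilon$$
*for every pair $r,s$ of $R$-lazy runs. On this event, if all runs are $R$-lazy and have zero loss, then $\mathcal B^*\le\varepsilon^2$.*

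*Proof.* The proof is in §A.1. ∎

The theorem does not use the labels, and the runs may use different training algorithms. Since $\chi\le n$, the required width is polynomial for every separated data set. It is always nearly linear in $K$.

### 4.2 Barriers below the Threshold

We first treat about $m$ networks. Here even jointly chosen displacements cannot help.

**Lemma 4.2 (Many Networks Are Rarely Connected).** *There are universal constants $\eta\in(0,1)$ and $k_0$ with the following property. Let $k\ge\max\{m,k_0\}$, and fix $a_1,\dots,a_{2k}\in\{\pm1\}^m$. Let $E$ be the set of tuples $(W_1^0,\dots,W_{2k}^0)$ for which there are networks $\theta_r=(a_r,W_r)$ with*
$$\max_r\|W_r-W_r^0\|_F^2\le\frac{\eta mn}{\chi},\qquad \frac1{k^2}\sum_{r\le k<s}\mathcal L\big(\tfrac23\theta_r+\tfrac13\theta_s\big)\le\eta .$$
*Then $E$ has standard Gaussian measure at most $\exp(-\eta kmn/\chi)$.*

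*Proof.* The proof is in §B.2. ∎

We use the point $t=1/3$ because opposite output signs cancel at the midpoint. Independence of the runs extends the lemma to every $K$.

**Theorem 4.3 (Width $Kn$ Is Necessary).** *There are universal constants $c,C$ such that the following holds for every data set. Let $K\ge2$ and $K'=\lfloor K/2\rfloor$, and suppose that*
$$m\ge C\chi R^2,\qquad m\log m\le c\,\min\{K,m\}\,\frac n\chi .$$
*For $K$ independent runs, the following holds with probability at least $1-m^{-m}$. If all runs are $R$-lazy, then for all permutations $\pi_1,\dots,\pi_K$,*
$$\frac1{K'^2}\sum_{r\le K'<s\le 2K'}\mathcal L\big(\tfrac23\pi_r\theta_r+\tfrac13\pi_s\theta_s\big)>\eta .$$
*If in addition each run has loss at most $\eta/2$, then $\mathcal B^*\ge\eta/2$.*

*Proof.* The proof is in §A.2. ∎

For $K=2$, Theorem 4.3 rules out weak linear connectivity until $m\log m$ is of order $n/\chi$. The necessary width then grows nearly linearly with $K$, until it becomes exponential in $n/\chi$.

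### 4.3 The Threshold for SGD

Consider SGD that visits each sample once per epoch, in any order, with the update
$$W\leftarrow W-\zeta\,\big(f(\theta)_j-y_j\big)\nabla_Wf(\theta)_j .$$

**Proposition 4.4 (SGD Is Lazy).** *Let the inputs be $\delta$-separated, let $L\ge C\chi\log(2n)/\delta$, and let $0<\zeta\le L^{-5}n^{-1/2}$. Suppose that $m\ge nL^{32}$, or that the inputs are orthonormal and $m\ge L^{32}$. With probability at least $1-e^{-L}$, SGD converges to a network of zero loss and the run is $L^4$-lazy.*

*Proof.* The proof is in §A.3. ∎

**Corollary 4.5 (Width Threshold).** *There is a universal constant $C$ with the following property. Let $n\to\infty$ with $\chi=O(1)$, $1/\delta=O(1)$, and $2\le K\le n^{O(1)}$. Let $\theta_1,\dots,\theta_K$ be the limits of independent SGD runs with $\zeta\le n^{-1/2}\log^{-10}n$. Put $m_0=\log^Cn$ for orthonormal inputs and $m_0=n\log^Cn$ otherwise, and let $m\ge m_0$. With probability tending to one, all runs have zero loss, and*
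$$\mathcal B^*\ge\eta/2\quad\text{if }m\le \frac{Kn}{\log^2n},\qquad\qquad \mathcal B^*\le\frac1{\log^2n}\quad\text{if }m\ge Kn\log^Cn .$$

*Proof.* Apply Proposition 4.4 with $L=\log^2n$, and take a union bound over the runs. Then apply Theorems 4.1 and 4.3 with $R=\log^8n$ and $\varepsilon=1/\log n$. ∎

On orthonormal inputs, the width needed to merge two solutions thus exceeds the width needed to find them by a factor $n^{1-o(1)}$.

## A Proofs of Main Results

The standard probabilistic estimates used below are collected in §C.

### A.1 Proof of Theorem 4.1

We have $m\ge Kn\Lambda^{700}$. Moreover, $\Lambda$ exceeds a large constant multiple of each of $\chi$, $R$, $\log m$, $1/\delta$ and $1/\varepsilon$. Put $\beta=M/m\le2\Lambda^{-22}$. Counting the possible entries of a type gives
$$\log|\mathcal T|\le nN\log m\le n\Lambda^{14}.$$

The *fine angles* are the multiples of $\pi/(2Nm)$ in $[0,\pi/2]$. They include the nodes. Until the last step, $\phi$ is a fine angle.

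An event is *likely* if it fails with probability at most $m^{-10}$. We intersect $O(m^5)$ likely events, indexed by pairs, samples and fine angles, so the total failure probability is below $1/m$. The events are defined for all pairs, and we draw conclusions for a pair $r<s$ of lazy runs. For vectors, $O(\cdot)$ refers to $\|\cdot\|_n$.

The following bounds are likely for all $r,i,j$:
$$\|W^0_rx_j\|\le2\sqrt m,\qquad |\langle w^0_{ri},x_j\rangle|\le\Lambda .$$
By Hoeffding's inequality, a Rademacher sum with coefficient vector $v$ is likely to be at most $c\Lambda\|v\|$ in absolute value, for any fixed $c$ once $C_0$ is large. Applying this to the output signs gives the likely bounds
$$|f(\theta_r^0)_j|\le\Lambda,\qquad |f^{\rm out}(\theta^0(\phi))_j|\le\Lambda,\qquad |f^{\rm res}(\theta^0(\phi))_j|\le C\Lambda^2\sqrt\beta . \tag{A.1}$$

**Step 1: The target approximates the unpermuted error.** Define
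$$D(\phi)=\kappa(\phi)f(\theta_r)+\kappa(\bar\phi)f(\theta_s)-f(\theta(\phi)),$$
so that $D(0)=D(\pi/2)=0$. Let $\rho_j=\|\Delta_rx_j\|+\|\Delta_sx_j\|$. Laziness gives
$$\|\rho\|_n\le2R\sqrt\chi\le\Lambda^2,\qquad \rho_j\le2R\sqrt n\le\Lambda^{-12}\sqrt m .$$

Write $(a_i(\phi),w^0_i(\phi))$ for the neurons of $\theta^0(\phi)$. Set
$$A_r(\phi)_j=\frac1{\sqrt m}\sum_{i=1}^m a_i(\phi)\,\sigma'\big(\langle w_i^0(\phi),x_j\rangle\big)\langle\Delta_{ri},x_j\rangle,$$
and define $A_s$ by replacing $\Delta_r$ with $\Delta_s$. Both have $j$th entry at most $\sqrt2\rho_j$ in absolute value.

The vector $W^0(\phi)x_j$ is standard Gaussian. By Lemma C.1 with $u=\Lambda^{-8}$, it is likely that the ReLU agrees with its linearization at all but $3\Lambda^{-8}m$ neurons. By Cauchy–Schwarz, these neurons contribute an error of at most $C\Lambda^{-4}\rho_j$. Hence
$$f(\theta(\phi))=f(\theta^0(\phi))+\cos\phi\,A_r(\phi)+\sin\phi\,A_s(\phi)+O(\Lambda^{-2}). \tag{A.2}$$

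Suppose that $|\phi-\phi_l|\le\pi/(2N)$. Then $\|(W^0(\phi)-W^0(\phi_l))x_j\|\le C\sqrt m/N\le\Lambda^{-12}\sqrt m$. The same lemma gives
$$|A_r(\phi)_j-A_r(\phi_l)_j|\le C\Lambda^{-4}\rho_j,$$
and likewise for $A_s$. Each entry of $f(\theta^0(\phi))-f(\theta^0(\phi_l))$ is a Rademacher sum with coefficient norm at most $C/N$, so it is likely to be at most $C\Lambda/N$ in absolute value. Finally, $|f(\theta_r)_j|$ and $|f(\theta_s)_j|$ are at most $\Lambda+\rho_j$. Together with (A.2), these bounds give
$$D(\phi)=D(\phi_l)+O(\Lambda^{-2}). \tag{A.3}$$

Now let $0<l<N$. Conditionally on run $r$, the terms of $A_r(\phi_l)_j$ are independent, and their sum has mean $u_r(\phi_l)_j$. By Hoeffding's inequality, the deviation from this mean is likely to be at most $\Lambda\rho_j/\sqrt m$. The same holds for $A_s(\phi_l)_j$ and $u_s(\bar\phi_l)_j$. Thus (A.2) yields
$$D(\phi_l)=U_r(\phi_l)+U_s(\bar\phi_l)-f(\theta^0(\phi_l))+O(\Lambda^{-2}).$$

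Since $U_r$ and $U_s$ are $O(\Lambda^2)$, their roundings belong to $\mathcal T$. By (A.1) and (3.2), we obtain $G^{rs}(\phi_l)=D(\phi_l)+O(\Lambda^{-2})$. This also holds at the two endpoints, and (A.3) extends it to every fine angle.

If $\cos\phi\ge1/N$, then $\cos\phi\,H^{rs}(\phi)=G^{rs}(\phi)$. Otherwise $\phi$ lies within $\pi/(2N)$ of $\pi/2$, where $D(\phi)$ and $G^{rs}(\phi)$ are both $O(\Lambda^{-2})$. In either case,
$$\cos\phi\,H^{rs}(\phi)=D(\phi)+O(\Lambda^{-2}). \tag{A.4}$$

**Step 2: The effect of the swaps.** Fix $i\le M$. Denote the two initial neurons in the $i$th reservoir pair of run $r$ by $(a_1,w_1),(a_2,w_2)$, and those of run $s$ by $(a_1',w_1'),(a_2',w_2')$. For $u,v\in\{1,2\}$, put
$$\sigma_{uv}=\sigma\big(X(\cos\phi\,w_u+\sin\phi\,w_v')\big),\qquad P_{uv}=(\cos\phi\,a_u+\sin\phi\,a_v')\,\sigma_{uv}.$$
Define $S_i,V_i$ by $S_i+V_i=P_{11}+P_{22}$ and $S_i-V_i=P_{12}+P_{21}$. Then
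$$2V_i=\cos\phi\,\big[a_1(\sigma_{11}-\sigma_{12})+a_2(\sigma_{22}-\sigma_{21})\big]+\sin\phi\,\big[a_1'(\sigma_{11}-\sigma_{21})+a_2'(\sigma_{22}-\sigma_{12})\big]. \tag{A.5}$$
With the initial weights, the permuted reservoir outputs
$$Y(\phi)=\frac1{\sqrt m}\sum_{i=1}^M\big(S_i+\epsilon_{ri}\epsilon_{si}V_i\big).$$

For any ordering of the reservoirs, replacing their initial weights by the trained ones changes the $j$th output by at most $C\sqrt\beta\rho_j$, by Cauchy–Schwarz. With (A.1), this gives
$$f(\theta^\pi(\phi))=f(\theta(\phi))+Y(\phi)+O(\Lambda^{-2}). \tag{A.6}$$

Each of the four differences in (A.5) is a centered, $C\sqrt\chi$-Lipschitz function of a Gaussian vector. Its $\psi_2$ norm is therefore at most $C\sqrt\chi$, and the same holds for $V_i$. By Lemma C.2(ii), the following event is likely:
$$\text{each of the four }M\times n\text{ matrices of differences has norm at most }\Lambda\sqrt M. \tag{A.7}$$

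**Step 3: The biases are small.** Condition on all initial neurons outside the reservoirs, and substitute deterministic elements of $\mathcal T$ for the types. The functions $h^{rs}$ are then fixed. Union bounds over the substituted types will make the estimates valid for the true types.

For every substitution, $\|G^{rs}(\phi)\|_n\le3\Lambda^3$, so $H^{rs}$ is Lipschitz with constant $7\Lambda^3N^2\le\Lambda^{30}$. By Lemmas 3.1 and C.2(i),
$$\|q_i^{rs}\|_{\psi_2}\le Q:=\Lambda^{160}\sqrt n,$$
even conditionally on $w^0_{s,2i-1}$. Under this further conditioning, the $q_i^{rs}$ are centered and independent over $r$. Therefore $\|p_{si}\|_{\psi_2}\le C\lambda$, where
$$\lambda:=\gamma Q\sqrt K\le2\Lambda^{-168}.$$

The $p_{si}$ are independent over $i$. The exponential Markov inequality gives
$$\sum_{i=1}^Mp_{si}^2\le C\lambda^2M \tag{A.8}$$
except with probability $e^{-2M}$. Since $K|\mathcal T|^K\le e^M$, it is likely that (A.8) holds for all $s$ and all substitutions.

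Write $q_i=q_i^{rs}$. We have
$$\mathbb E\exp\Big(\frac{q_i^2\,1\{|q_i|>\Lambda Q\}}{2Q^2}\Big)\le1+2e^{-\Lambda^2/2}\le1+\frac1M .$$
Only two types enter $q_i$. A union bound over $\mathcal T^2$ makes it likely that
$$\sum_{i=1}^Mq_i^2\,1\{|q_i|>\Lambda Q\}\le2Q^2n\Lambda^{15}. \tag{A.9}$$

In $\mathbb E[q_iV_i]$, only the $a_1$ term of (A.5) survives. Also $\mathbb E[h^{rs}(w_1,w_1')\sigma_{12}]=0$, because $h^{rs}$ is odd in $w_1'$. Since $n\le e^\Lambda$, Lemma 3.1 gives $\mathbb E[q_iV_i]=\cos\phi\,H^{rs}(\phi)+O(\Lambda^{-2})$.

Apply Lemma C.2(iii) with $z=n\Lambda^{15}$, and take a union bound over $\mathcal T^2$. It is likely that
$$\frac1M\sum_{i=1}^Mq_iV_i=\cos\phi\,H^{rs}(\phi)+O\Big(\Lambda^{-2}+\Lambda^{169}\sqrt{n/M}\Big)=\cos\phi\,H^{rs}(\phi)+O(\Lambda^{-2}). \tag{A.10}$$

**Step 4: The other pairs do not interfere.** Let $\mu_{si}^-=\frac12+[p_{si}-\gamma q_i]_{1/2}$, and define $e_i$ by
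$$\mu_{ri}\mu_{si}=\mu_{ri}\mu_{si}^-+\tfrac12\gamma q_i+e_i .$$
Since $\gamma/(2\sqrt m)=1/M$,
$$Y=\frac1M\sum_iq_iV_i+\underbrace{\frac1{\sqrt m}\sum_i\big[S_i+(\epsilon_{ri}\epsilon_{si}-\mu_{ri}\mu_{si})V_i\big]}_{Y_1}+\underbrace{\frac1{\sqrt m}\sum_i\mu_{ri}\mu_{si}^-V_i}_{Y_2}+\underbrace{\frac1{\sqrt m}\sum_ie_iV_i}_{Y_3}.$$

*The term $Y_1$.* Apply Hoeffding's inequality to the output signs for the $S_i$, and to the swaps, given the runs, for the remaining terms. All entries of $\sigma_{uv}$ are at most $2\Lambda$. It is therefore likely that $Y_1=O(\Lambda^2\sqrt\beta)$.

*The term $Y_2$.* Substitute deterministic types for runs $r$ and $s$ only. Condition on all other runs, including their true types. Condition also on the initializations of $r$ and $s$, except for their $4M$ reservoir signs. These signs remain independent and uniform.

By (3.3), a score $q^{r's'}_i$ contains a reservoir sign of run $r'$ only. Neither $\mu_{ri}$ nor $\mu_{si}^-$ contains a score with $r'\in\{r,s\}$, so both are now fixed numbers in $[0,1]$. By (A.5) and (A.7), $Y_2$ is the image of the $4M$ signs under a fixed linear map of norm at most $C\Lambda\sqrt\beta$. Lemma C.2(ii) with $z=n\Lambda^{15}$, and a union bound over $\mathcal T^2$, make it likely that
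$$\|Y_2\|_n\le C\Lambda^{17/2}\sqrt\beta=O(\Lambda^{-2}).$$

*The term $Y_3$.* Clipping is 1-Lipschitz, so $|e_i|\le\frac32\gamma|q_i|$ always. Suppose that $|q_i|\le\Lambda Q$, which implies $\gamma|q_i|\le1/4$. If also $|p_{si}|\le1/4$, then $\mu_{si}-\mu_{si}^-=\gamma q_i$, and so $|e_i|\le\gamma|q_i||p_{ri}|$. In all cases,
$$|e_i|\le6\gamma\Lambda Q\big(|p_{ri}|+|p_{si}|\big)+2\gamma|q_i|\,1\{|q_i|>\Lambda Q\}.$$
By (A.7)–(A.9),
$$\|Y_3\|_n\le\frac{C\Lambda\sqrt M}{\sqrt{mn}}\,\gamma Q\big(\Lambda\lambda\sqrt M+\Lambda^8\sqrt n\big)\le C\Lambda^{161}\Big(\Lambda\lambda+\Lambda^8\sqrt{n/M}\Big)=O(\Lambda^{-2}).$$

**Step 5: Conclusion.** Step 4, (A.10) and (A.4) give $Y(\phi)=D(\phi)+O(\Lambda^{-2})$. By (A.6), the left side of (3.1) is at most $C\Lambda^{-2}$ at every fine angle.

That left side is $C\sqrt m$-Lipschitz in $\phi$, because $\|W_rx_j\|$ and $\|W_sx_j\|$ are at most $3\sqrt m$. It is therefore at most $C\Lambda^{-2}+C/\sqrt m\le\varepsilon$ at every angle. This proves (3.1), and hence the theorem. ∎

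### A.2 Proof of Theorem 4.3

Fix deterministic permutations. Let $Z$ consist of the permuted runs $1,\dots,K'$, including their initializations. Let $Z'$ consist of the permuted runs $K'+1,\dots,2K'$. Then $Z$ and $Z'$ are independent.

Let $I(Z,Z')$ indicate that all these runs are $R$-lazy and that the average loss in the theorem is at most $\eta$. Put $p=\mathbb EI(Z,Z')$.

Take $\nu=\lceil m/K'\rceil$, and draw independent copies $Z_1,\dots,Z_\nu$ of $Z$ and $Z_1',\dots,Z_\nu'$ of $Z'$. Two applications of Jensen's inequality give
$$\mathbb E\prod_{u,v}I(Z_u,Z_v')=\mathbb E\Big[\Big(\mathbb E_{Z'}\prod_uI(Z_u,Z')\Big)^\nu\Big]\ge\Big(\mathbb E_{Z'}\big[(\mathbb E_ZI(Z,Z'))^\nu\big]\Big)^\nu\ge p^{\nu^2}.$$

The copies contain $k=\nu K'\ge m$ networks on each side. Their initial matrices are independent standard Gaussians, also independent of the signs. The condition $m\ge C\chi R^2$ gives $k\ge k_0$ and $R^2n\le\eta mn/\chi$. When the product above equals one, the initial matrices thus belong to the set $E$ of Lemma 4.2.

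Conditioning on the signs, we obtain $p^{\nu^2}\le\exp(-\eta\nu K'mn/\chi)$. Since $m/\nu\ge\min\{K',m\}/2\ge\min\{K,m\}/6$, the choice $c=\eta/18$ gives
$$p\le\exp\Big(-\frac{\eta K'\min\{K,m\}\,n}{6\chi}\Big)\le m^{-3K'm}.$$
There are at most $m^{2K'm}$ choices of the relevant permutations. A union bound proves the first claim. The second follows by subtracting the endpoint losses. ∎

### A.3 Proof of Proposition 4.4

The Jacobian of $f$ in $W$ has $j$th row $(P_{ji}x_j)_{i\le m}$, where $P_{ji}=a_i\sigma'(\langle w_i,x_j\rangle)/\sqrt m$. For an arbitrary $P$, a matrix of this form has norm at most $\sqrt\chi\max_j\|P_{j\cdot}\|$. Indeed, for $v\in\mathbb R^n$,
$$\sum_i\Big\|\sum_jv_jP_{ji}x_j\Big\|^2\le\chi\sum_jv_j^2\|P_{j\cdot}\|^2. \tag{A.11}$$

Let $J$ be the Jacobian at initialization. With $z=\langle x_j,x_{j'}\rangle$,
$$\mathbb E(JJ^\top)_{jj'}=\frac z4+\frac{z\arcsin z}{2\pi}=\frac z4+\sum_{k\ge1}\alpha_kz^{2k},\qquad \alpha_k\ge ck^{-3/2}.$$
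Every term defines a positive semidefinite matrix. For $k=\lceil\log(2n)/\delta\rceil\le L$, the matrix $(z^{2k})$ is at least $I/2$, by diagonal dominance. Hence $\mathbb EJJ^\top\succeq2L^{-2}I$. Also, $JJ^\top$ is an average of $m$ independent positive semidefinite matrices of norm at most $\chi$.

Suppose that $m\ge nL^{32}$. By Lemmas C.1 and C.2, the following hold together with probability at least $1-e^{-2L}$:

- $JJ^\top\succeq L^{-2}I$.
- The initial residual has Euclidean norm at most $L\sqrt n$.
- The conclusion of Lemma C.1, with $u=L^{-8}$, holds for every $W^0x_j$.

Consider the ball $\|W-W^0\|_F\le L^4\sqrt n$, whose radius is at most $L^{-12}\sqrt m$. Let $\tilde J$ be any matrix whose $j$th row is an average of gradients of $f_j$ at points of this ball. By (A.11),
$$\|\tilde J\|\le\sqrt L,\qquad \|\tilde J-J\|\le2L^{-7/2}.$$

Let an epoch start with residual $e$, and let $\tilde e_j$ be the residual of sample $j$ when it is visited. By (A.11), every partial displacement within the epoch has norm at most $\zeta\sqrt\chi\|\tilde e\|$. Each $f_j$ is 1-Lipschitz in $W$, so $\|\tilde e-e\|\le L^{-4}\|\tilde e\|$. In particular, $\|\tilde e\|\le2\|e\|$.

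If the epoch stays in the ball, its final residual is $e^+=e-\zeta\tilde J_1\tilde J_2^\top\tilde e$ for two matrices of the above kind. Thus
$$\|e^+\|\le\big(1-\zeta L^{-2}+C\zeta L^{-3}\big)\|e\|\le\big(1-\zeta L^{-2}/2\big)\|e\| .$$
The displacement bounds for successive epochs then sum to at most $4L^{7/2}\sqrt n<L^4\sqrt n$. By induction, the iterates never leave the ball, and they converge to a network of zero loss.

For orthonormal inputs, an update on sample $j$ depends only on $Wx_j$ and changes only that column. Apply the result for one sample to each column, with the same $L$. The squared displacements add, and the failure probability is at most $ne^{-2L}\le e^{-L}$. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 3.1

Let $(\xi,\xi')$ be standard Gaussians with correlation $z$. Define
$$\Psi(z)=\mathbb E[\cos(\omega\xi)\sigma(\xi')],\qquad g(z)=e^{-\omega^2(1-z^2)/2}.$$
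Conditioning on $\xi'$ gives $\Psi(z)=g(z)\,\mathbb E[\cos(\omega z\xi')\sigma(\xi')]$. We use the identity
$$\int_0^\infty x\cos(\alpha x)e^{-x^2/2}\,dx=1-\alpha e^{-\alpha^2/2}\int_0^\alpha e^{v^2/2}\,dv .$$
It yields $\sqrt{2\pi}\,\Psi(z)=g(z)-\omega^2z\int_0^zg(v)\,dv$. Since $g'(v)=\omega^2vg(v)$,
$$b(z):=\Psi(0)-\Psi(z)=\frac{\omega^2}{\sqrt{2\pi}}\int_0^{|z|}(|z|-v)\,g(v)\,dv .$$

On $[0,1]$, we have $e^{-\omega^2(1-v)}\le g(v)\le e^{-\omega^2(1-v)/2}$. It follows that
$$0\le b(z)\le2\omega^{-2}e^{-\omega^2(1-|z|)/2},\qquad b(z)\ge c\,\omega^{-2}\quad\text{if }|z|\ge1-\omega^{-2}.$$
Let $b_0=\int_{-\pi/2}^{\pi/2}b(\cos v)\,dv$. On this interval $0.4v^2\le1-\cos v\le v^2/2$, so
$$b_0\ge c\,\omega^{-3},\qquad \frac1{b_0}\int_{-\pi/2}^{\pi/2}|v|\,b(\cos v)\,dv\le\frac C\omega . \tag{B.1}$$

Define
$$h(w,w')=\frac2{b_0}\sum_{j=1}^n\int_0^{\pi/2}H_j(\psi)\,\sin\big(\omega\cos\psi\,\langle w,x_j\rangle\big)\,\sin\big(\omega\sin\psi\,\langle w',x_j\rangle\big)\,d\psi . \tag{B.2}$$
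This function is odd in each argument. Its gradient in either argument is $2\omega/b_0$ times an integral of vectors $X^\top v$ with $|v_j|\le|H_j(\psi)|$. Since $\|H(\psi)\|_n\le\ell$, the stated Lipschitz bound follows.

Use $2\sin\alpha\sin\alpha'=\cos(\alpha-\alpha')-\cos(\alpha+\alpha')$, and write $z_{jj'}=\langle x_j,x_{j'}\rangle$. Entry $j'$ of the expectation in the lemma equals
$$\frac1{b_0}\sum_j\int_0^{\pi/2}H_j(\psi)\Big[b\big(z_{jj'}\cos(\phi-\psi)\big)-b\big(z_{jj'}\cos(\phi+\psi)\big)\Big]d\psi .$$
By separation, the terms with $j\ne j'$ form a vector of $\|\cdot\|_n$ norm at most $C\ell n\omega e^{-\delta\omega^2/2}$.

For the terms with $j=j'$, extend $H$ by zero to an $\ell$-Lipschitz function on $\mathbb R$. The first part is
$$\frac1{b_0}\int_{-\pi/2}^{\pi/2}H(\phi-v)\,b(\cos v)\,dv .$$
By (B.1), it is within $C\ell/\omega$ of $H(\phi)$.

For the second part, put $v=\min\{\phi+\psi,\pi-\phi-\psi\}$. Then $|\cos(\phi+\psi)|=\cos v$, and
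$$\|H(\psi)\|_n\le\ell\min\{\psi,\pi/2-\psi\}\le\ell v .$$
Each $v$ arises from at most two values of $\psi$. By (B.1), this part also has norm at most $C\ell/\omega$. ∎

### B.2 Proof of Lemma 4.2

The set $E$ is closed. Suppose that its measure exceeds $\exp(-\eta kmn/\chi)$. Regard each tuple of matrices as one stacked matrix. By Lemma C.3, we can couple a tuple $W^0\in E$ with a standard Gaussian tuple $W^*$ so that
$$\mathbb E\|W^0-W^*\|_F^2\le2\eta kmn/\chi .$$

For each outcome, choose a tuple $W$ witnessing $W^0\in E$. The final pointwise bound will not involve this choice, so it need not be measurable. Put $e^2=4\eta+2\chi\|W^0-W^*\|_F^2/(kmn)$. Then
$$\frac1n\sum_j\|(W-W^*)x_j\|^2\le km\,e^2,\qquad \mathbb Ee^2\le8\eta . \tag{B.3}$$

For sample $j$, write $g_{ri}=\langle w^*_{ri},x_j\rangle$. These are independent standard Gaussians. The predictions at $t=1/3$ under $W^*$ form the $k\times k$ matrix
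$$(F_j^*)_{rs}=\frac1{9\sqrt m}\sum_{i=1}^m(2a_{ri}+a_{si})\,\sigma(2g_{ri}+g_{si}),\qquad r\le k<s .$$
Define $F_j$ in the same way from $W$. We bound one linear statistic of $F_j^*$ from below and from above.

**A test matrix.** Consider the $k\times m$ standard Gaussian matrices
$$\Gamma=(a_{ri}g_{ri})_{r\le k,\,i\le m},\qquad \Gamma'=(g_{si})_{s>k,\,i\le m}.$$
For independent standard Gaussians $g,g'$, conditioning on $2g+g'$ gives $\mathbb E[gg'\sigma(2g+g')]=2/\sqrt{10\pi}$. In $\langle F_j^*,\Gamma\Gamma'^\top\rangle$, terms with different neuron indices have mean zero. Since $a_{ri}(2a_{ri}+a_{si})\ge1$,
$$\mathbb E\langle F_j^*,\Gamma\Gamma'^\top\rangle\ge\frac{2}{9\sqrt{10\pi}}\,k^2\sqrt m .$$

Let $T_j=\Gamma\Gamma'^\top$ if both factors have norm at most $3\sqrt k$, and let $T_j=0$ otherwise. The second case has probability at most $2e^{-k/2}$, by Lemma C.2(iv). The second moment of the inner product above is at most polynomial in $k$. By Cauchy–Schwarz, for large $k_0$,
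$$\mathbb E\langle F_j^*,T_j\rangle\ge k^2\sqrt m/27 . \tag{B.4}$$
Moreover,
$$\|T_j\|\le9k,\qquad \|T_j\|_F\le9k\sqrt m,\qquad \mathbb E|\mathbf 1^\top T_j\mathbf 1|\le k\sqrt m . \tag{B.5}$$
The second bound uses $\operatorname{rank}T_j\le m$. The third uses $\mathbb E(\mathbf 1^\top\Gamma\Gamma'^\top\mathbf 1)^2=k^2m$.

**Stability in nuclear norm.** Let $\iota(u)\in L^2(\mathbb R)$ be the indicator of the interval between $0$ and $u$. Checking the signs of $u$ and $v$ gives
$$\sigma(u+v)=\sigma(u)+\sigma(v)-\langle\iota(u),\iota(-v)\rangle,\qquad \|\iota(u)-\iota(v)\|^2=|u-v| .$$
Hence $(2a+a')\sigma(2g+g')$ is the inner product of the features
$$(2a,1)\otimes\big(\sigma(2g),1,\iota(2g)\big)\qquad\text{and}\qquad(1,a')\otimes\big(1,\sigma(g'),-\iota(-g')\big).$$
At argument $g$, each feature has squared norm at most $C(1+g^2)$. Changing the argument by $v$ changes the feature by squared distance at most $C(|v|+v^2)$.

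Concatenating the features over neurons gives factorizations
$$9\sqrt m\,F_j^*=\Xi_j^*(\Upsilon_j^*)^\top,\qquad 9\sqrt m\,F_j=\Xi_j\Upsilon_j^\top,$$
where the factors have rows in a Hilbert space. Define $\varsigma$ by $\frac1n\sum_j(\|\Xi_j^*\|_F^2+\|\Upsilon_j^*\|_F^2)=km\varsigma$. Then $\mathbb E\varsigma\le C$. By (B.3) and Cauchy–Schwarz,
$$\frac1n\sum_j\big(\|\Xi_j-\Xi_j^*\|_F^2+\|\Upsilon_j-\Upsilon_j^*\|_F^2\big)\le Ckm(e+e^2).$$
The inequality $\|AB^\top\|_*\le\|A\|_F\|B\|_F$ now gives
$$\frac1n\sum_j\|F_j^*-F_j\|_*\le Ck\sqrt m\,\Big(\sqrt{\varsigma(e+e^2)}+e+e^2\Big). \tag{B.6}$$
The right side has expectation at most $Ck\sqrt m\,\eta^{1/4}$.

**The contradiction.** For every $j$,
$$\langle F_j^*,T_j\rangle\le\|F_j^*-F_j\|_*\|T_j\|+\|F_j-y_j\mathbf 1\mathbf 1^\top\|_F\|T_j\|_F+|\mathbf 1^\top T_j\mathbf 1| .$$
The loss condition gives $\frac1n\sum_j\|F_j-y_j\mathbf 1\mathbf 1^\top\|_F\le k\sqrt\eta$. Average over $j$, insert this bound and (B.6), and take expectations. By (B.4) and (B.5),
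$$\frac1{27}\le C\eta^{1/4}+9\sqrt\eta+\frac1k .$$
This is false when $\eta$ is small and $k_0$ is large. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Sign Changes).** *Let $g\sim N(0,I_m)$ and $u\in(0,1)$. With probability at least $1-e^{-um/3}$, every $v$ with $\|v\|\le u^{3/2}\sqrt m$ has at most $3um$ indices with $|g_i|\le|v_i|$.*

*At all other indices, $\sigma'(g_i+v_i)=\sigma'(g_i)$ and $\sigma(g_i+v_i)=\sigma(g_i)+\sigma'(g_i)v_i$. At every index, the last identity has error at most $|v_i|$.*

*Proof.* Since $\mathbb P(|g_i|\le u)\le u$, Chernoff's bound shows that at most $2um$ indices have $|g_i|\le u$, with the stated probability. At most $um$ indices have $|v_i|>u$. The remaining claims follow from the definition of $\sigma$. ∎

For a random variable, let $\|\xi\|_{\psi_2}=\inf\{b>0:\mathbb Ee^{\xi^2/b^2}\le2\}$. For a random vector, take the supremum over its projections on unit vectors. Parts (i)–(iv) below are standard; see Vershynin (2018). Parts (ii) and (iii) are the Hoeffding and Bernstein inequalities combined with a net of the sphere. Part (v) is the matrix Chernoff bound of Tropp (2012).

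**Lemma C.2 (Concentration).**

*(i) A centered $b$-Lipschitz function of a standard Gaussian vector has $\psi_2$ norm at most $Cb$. Independent centered variables satisfy $\|\sum_i\xi_i\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$.*

*(ii) If $V\in\mathbb R^n$ has $\|V\|_{\psi_2}\le b$ and $z\ge n$, then $\|V\|\le Cb\sqrt z$ with probability at least $1-e^{-z}$. A matrix with $M\ge n$ independent centered rows of this kind has norm at most $Cb\sqrt M$ with probability at least $1-e^{-M}$.*

*(iii) Let $(q_i,V_i)\in\mathbb R\times\mathbb R^n$, $i\le M$, be independent and identically distributed, with $\|q_i\|_{\psi_2}\le Q$ and $\|V_i\|_{\psi_2}\le b$. If $n\le z\le M$, then with probability at least $1-e^{-z}$,*
$$\Big\|\frac1M\sum_iq_iV_i-\mathbb E[q_1V_1]\Big\|\le CQb\sqrt{z/M}.$$

*(iv) A $k\times m$ standard Gaussian matrix with $k\ge m$ has norm at most $3\sqrt k$ with probability at least $1-e^{-k/2}$.*

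*(v) Consider $m$ independent positive semidefinite $n\times n$ matrices, each of norm at most $\chi$ and with mean at least $\lambda I$. Their average is at least $\lambda I/2$ with probability at least $1-ne^{-m\lambda/(8\chi)}$.*

**Lemma C.3 (Talagrand, 1996).** *Let $\mathcal N$ be a standard Gaussian measure. Every probability measure $\mu$ satisfies $W_2^2(\mu,\mathcal N)\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N)$, where $W_2$ is the quadratic Wasserstein distance. In particular, $W_2^2(\mathcal N(\cdot\mid E),\mathcal N)\le2\log(1/\mathcal N(E))$.*

## D Conclusions and Limitations

For lazily trained two-layer ReLU networks on separated inputs with a bounded Gram matrix, connecting $K$ independent solutions on $n$ samples takes width $Kn$, up to logarithmic factors. This holds for a single pair and continues to hold as $K$ grows.

The result has four limitations.

- The two bounds match up to logarithms only when $\chi$, $R$ and $1/\delta$ are polylogarithmic. Since $\chi\ge n/d$, a polynomial gap in the dependence on $n$ remains when $n$ is polynomially larger than $d$.
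- The logarithmic exponent in Theorem 4.1 is large. The theorem identifies a scaling law and does not give a practical width.
- We study the squared loss on a fixed sample. Test loss and classification losses may have different thresholds.
- The output signs are fixed and the hidden weights stay near initialization. We do not determine the threshold for deeper networks or for training that changes the features substantially.
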